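# A Short Proof of Local Convergence for the Affine-Scaling Interior-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Vicente's local convergence results for the inexact quasi-Newton affine-scaling algorithm, at a regular point that satisfies strict complementarity and the second-order sufficient conditions. Near such a point, the nonsmooth system behind the algorithm is a well-conditioned row scaling of one fixed smooth system. The q-linear and q-quadratic theorems then follow from a single estimate, under their original hypotheses. The characterization of q-superlinear convergence is false as originally stated. We prove it under two further conditions, neither of which can be dropped: the perturbations of the linear system are of smaller order than the optimality residual, and the Hessian approximation times the primal step tends to zero.

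**Keywords:** interior-point methods, affine scaling, quasi-Newton methods, local convergence

## 1. Introduction

The local analysis of an interior-point method has two tasks. It must show that the search direction is close to a Newton direction, and that the bounds shorten the step very little. For primal-dual methods in nonlinear programming this was done by El-Bakry et al. [7], Martinez et al. [10], and Yamashita and Yabe [14]. The underlying quasi-Newton theory is due to Broyden, Dennis, and Moré [1, 6]. Inexact steps were studied by Dembo et al. [5] and, for generalized equations, by Cibulka et al. [2].

The affine scaling of Coleman and Li [3] adds a third difficulty, because the scaling matrix is in general discontinuous at the solution. For problems with simple bounds, Heinkenschloss et al. [8] and Kanzow and Klug [9] modified the method and proved fast convergence without strict complementarity. The short analysis in [9] relies on a smoother scaling matrix, so it concerns a different algorithm.

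Vicente [13] treated the Coleman-Li scaling with equality constraints, Hessian approximations, and inexact linear algebra. His main result consists of three theorems, on q-linear, q-superlinear, and q-quadratic convergence. The argument introduces a smooth system that changes with the iteration and takes a nonsingularity result from [12]. It then bounds the step length by a case analysis that requires a small direction, and compares matrices block by block. The proofs of the three theorems are omitted, with a reference to similar proofs in [14]. We know of no other proof of these theorems.

The proof below is complete and uses none of the results just cited. It is simpler in three ways.

1. A factorization $F=SG$ puts all the nonsmoothness into a diagonal matrix $S$ with bounded inverse. Only one smooth map $G$ is linearized, and only one fixed matrix has to be proved nonsingular.
2. One inequality, valid for all indices, bounds the step length in terms of the step actually taken. It needs neither a small direction nor an invertible iteration matrix, so it serves all three theorems.
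3. The q-linear and q-quadratic rates follow from the same one-step estimate, and bounded deterioration is handled by one nonincreasing quantity. The q-superlinear characterization follows from one identity.

Several ingredients have precedents. Reduction to the active-set equations is classical, and row normalizations of affine-scaling Newton matrices are used in [8, 11]. Reading the step length from the active rows, and the splitting of the error in Lemma 3.3, come from [13], which follows [14]. Our nonincreasing quantity condenses the induction of [1]. A similar sum of errors is used in [4], under a different hypothesis on the updates. The final step for q-superlinear convergence is the argument of [6].

Section 2 describes the algorithm and the factorization, and Section 3 proves three lemmas. Section 4 proves the convergence theorems, numbered as in [13], and shows by example why Theorem 4.2 of [13] must be corrected.

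## 2. The affine-scaling interior-point algorithm

The problem is

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad x\ge 0, \tag{1}$$

with $f:\Omega\to\mathbb R$, $g:\Omega\to\mathbb R^m$, $m<n$, and $\Omega\subset\mathbb R^n$ open. Unmarked norms are $\ell_2$ norms.

### 2.1. Motivation

Write $w=(x,\lambda)$, $\ell(w)=f(x)+\lambda^\top g(x)$, and $z(w)=\nabla_x\ell(w)=\nabla f(x)+\nabla g(x)\lambda$. Set

$$d_i(w)=\begin{cases}x_i&\text{if } z_i(w)\ge0,\\ 1&\text{if } z_i(w)<0,\end{cases}\qquad D^2=\operatorname{diag}(d_i),\qquad E=\operatorname{diag}(\max\{z_i,0\}).$$

The first-order conditions for (1) say that $x\ge0$ and

$$F(w):=\begin{pmatrix}D(w)^2z(w)\\ g(x)\end{pmatrix}=0. \tag{2}$$

Fix a point $w_*=(x_*,\lambda_*)$ that satisfies them. Let $\mathcal A=\{i:(x_*)_i=0\}$, let $\mathcal I$ be its complement in $\{1,\dots,n\}$, and put $H_*=\nabla^2_{xx}\ell(w_*)$ and $\nabla g_*=\nabla g(x_*)$. Note that $z_i(w_*)=0$ for $i\in\mathcal I$. The assumptions of [13] are in force throughout the paper.

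**Assumption 2.1**

1. The second derivatives of $f$ and $g$ exist and are Lipschitz continuous in $\Omega$.
2. (Strict complementarity.) $z_i(w_*)>0$ for $i\in\mathcal A$.
3. (Regularity.) The columns of $\nabla g_*$ and the coordinate vectors indexed by $\mathcal A$ are linearly independent.
4. (Second-order sufficiency.) $q^\top H_*q>0$ for every $q\ne0$ with $\nabla g_*^\top q=0$ and $q_{\mathcal A}=0$.

### 2.2. Algorithm and notation

A subscript $k$ on a function denotes its value at $w_k$. Let $\hat e\in\mathbb R^{n+m}$ consist of $n$ ones followed by $m$ zeros. For a symmetric Hessian approximation $H_k$, put

$$A_k=\begin{pmatrix}D_k^2H_k+E_k&D_k^2\nabla g_k\\ \nabla g_k^\top&0\end{pmatrix}.$$

**Algorithm 2.1.** Fix $\hat\tau\in(0,1)$ and $w_0$ with $x_0>0$. For $k=0,1,\dots$:

1. Given $H_k$ and $\mu_k\ge0$, find $\Delta w_k=(\Delta x_k,\Delta\lambda_k)$ with
$$A_k\Delta w_k=-F_k+b_k,\qquad b_k=\mu_k\hat e+r_k, \tag{3}$$
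where $r_k$ is the residual left by the linear solver.
2. Choose $\tau_k\in[\hat\tau,1]$ and set
$$\alpha_k=\tau_k\min\Big(\{1\}\cup\{-(x_k)_i/(\Delta x_k)_i:(\Delta x_k)_i<0\}\Big). \tag{4}$$
3. Set $w_{k+1}=w_k+\Lambda_k\Delta w_k$, where $\Lambda_k=\operatorname{diag}(\alpha_kI_n,I_m)$.

Rule (4) keeps $x_k\ge0$. We call the iteration *well defined* if $x_k\in\Omega$ and $A_k$ is nonsingular for all $k$. The error and the step taken are denoted by

$$u_k=w_k-w_*,\qquad p_k=w_{k+1}-w_k.$$

### 2.3. Inexactness

The residual is also measured relative to $x_k$, through a vector $s_k\in\mathbb R^n$ with

$$(r_k)_i=(x_k)_i(s_k)_i,\qquad i=1,\dots,n. \tag{5}$$

For $x_k>0$ this is the vector $s_k^1$ of [13]. The choice $\tau_k=1$ can put an iterate on the boundary. In that case we require that some $s_k$ satisfy (5), and the proofs are unchanged.

### 2.4. A smooth system

Fix a closed ball $\mathcal U\subset\Omega\times\mathbb R^m$ centered at $w_*$, of radius at most $1$, and a number $\omega>0$ such that on $\mathcal U$

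$$z_i\ge\omega\quad(i\in\mathcal A),\qquad x_i\ge\omega\quad(i\in\mathcal I).$$

Define a map $G$ and a diagonal matrix $S$, row by row, as follows.

| Row | Entry of $G(w)$ | Diagonal entry of $S(w)$ |
|---|---|---|
| $i\in\mathcal A$ | $x_i$ | $z_i(w)$ |
| $i\in\mathcal I$ | $z_i(w)$ | $d_i(w)$ |
| $n+j$, $1\le j\le m$ | $g_j(x)$ | $1$ |

On $\mathcal U$ we have $d_i=x_i$ for $i\in\mathcal A$, and therefore

$$F(w)=S(w)G(w). \tag{6}$$

Both $S$ and $S^{-1}$ are bounded on $\mathcal U$. The map $G$ has a Lipschitz continuous Jacobian there, and $G(w_*)=0$. Let $K$ be its Jacobian at $w_*$.

One more matrix is needed, only because it occurs in the q-superlinear condition of [13]. For $w_k\in\mathcal U$, freeze in each $d_i$ the choice between $x_i$ and $1$ that is made at $w_k$. This turns $F$ and $S$ into smooth functions $F_{*,k}$ and $S_{*,k}$, with $F_{*,k}(w_k)=F_k$ and $S_{*,k}(w_k)=S_k$. Let $J_k$ be the Jacobian of $F_{*,k}$ at $w_*$, written $\nabla F_{*,k}(w_*)$ in [13].

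## 3. Technical lemmas

In this section the constants in $\mathcal O(\cdot)$ depend only on $f$, $g$, $w_*$, $\mathcal U$, and $\omega$. In particular, they do not depend on $k$ or $H_k$. We drop the index $k$ inside the proofs.

**Lemma 3.1.** *If $w_k\in\mathcal U$, then $L_k=S_kK$ is nonsingular, $\|L_k\|+\|L_k^{-1}\|=\mathcal O(1)$, and*

$$F_k=L_ku_k+\mathcal O(\|u_k\|^2), \tag{7}$$

$$A_k=L_k+\begin{pmatrix}D_k^2(H_k-H_*)&0\\0&0\end{pmatrix}+\mathcal O(\|u_k\|), \tag{8}$$

$$J_k=L_k+\mathcal O(\|u_k\|). \tag{9}$$

**Proof:** Suppose that $(q,\eta)$ is in the null space of $K$, that is,

$$q_{\mathcal A}=0,\qquad (H_*q+\nabla g_*\eta)_{\mathcal I}=0,\qquad \nabla g_*^\top q=0.$$

Then $0=q^\top(H_*q+\nabla g_*\eta)=q^\top H_*q$, so $q=0$ by second-order sufficiency. Now $(\nabla g_*\eta)_{\mathcal I}=0$, so $\eta=0$ by regularity. Thus $K$ is nonsingular, and the bounds on $L$ and $L^{-1}$ follow from those on $S$ and $S^{-1}$.

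Equation (7) follows from (6) and the expansion $G(w)=Ku+\mathcal O(\|u\|^2)$.

For (8), subtract the displayed block matrix from $A$ and replace $\nabla g$ by $\nabla g_*$, at a cost of $\mathcal O(\|u\|)$. The last $m$ rows are then those of $L$. Row $i\le n$ becomes

$$d_i\,\nabla z_i(w_*)^\top+\max\{z_i,0\}\,e_i^\top,$$

where $e_i$ is the $i$-th coordinate vector of $\mathbb R^{n+m}$. If $i\in\mathcal A$, the second term is row $i$ of $L$, and $d_i=x_i=\mathcal O(\|u\|)$. If $i\in\mathcal I$, the first term is row $i$ of $L$, and $z_i=\mathcal O(\|u\|)$.

Finally, $F_{*,k}=S_{*,k}G$ and $G(w_*)=0$ give $J_k=S_{*,k}(w_*)K$. This proves (9), because each diagonal entry of $S_{*,k}$ is one of the Lipschitz functions $z_i$, $x_i$, $1$. □

The next lemma holds for any solution of (3), however large.

**Lemma 3.2.** *If $w_k\in\mathcal U$, then*

$$0\le\tau_k-\alpha_k=\mathcal O\big(\|p_k\|+\|H_k(x_{k+1}-x_k)\|+\|s_k\|\big).$$

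**Proof:** Put $v=H\Delta x+\nabla g\,\Delta\lambda$ and $\gamma=(\|\Delta x\|+\|v\|+\|s\|)/\omega$. We claim that

$$-\Delta x_i\le(1+\gamma)x_i,\qquad i=1,\dots,n. \tag{10}$$

For $i\in\mathcal I$ this holds because $x_i\ge\omega$. For $i\in\mathcal A$, row $i$ of (3), together with (5), gives

$$-z_i\Delta x_i=x_i(z_i+v_i-s_i)-\mu\le z_i(1+\gamma)x_i .$$

By (4) and (10), $\tau/(1+\gamma)\le\alpha\le\tau$, and so $0\le\tau-\alpha\le\alpha\gamma$. Since $p=(\alpha\Delta x,\Delta\lambda)$ and $\alpha\le1$,

$$\omega\alpha\gamma\le(1+\|\nabla g\|)\|p\|+\|H(\alpha\Delta x)\|+\|s\|.\qquad\square$$

**Lemma 3.3.** *Let $\theta_k=\|u_k\|+\|H_k-H_*\|$. There is $\rho_0\in(0,1]$, independent of $k$, such that if $\theta_k\le\rho_0$, then $w_k\in\mathcal U$, $A_k$ is nonsingular, and*

$$\|u_{k+1}\|\le(1-\tau_k)\|u_k\|+\mathcal O\big((\theta_k+\|s_k\|)\|u_k\|+\|b_k\|\big). \tag{11}$$

**Proof:** Take $\rho_0$ no larger than the radius of $\mathcal U$. By (8), $A-L=\mathcal O(\theta)$. For small $\rho_0$ we thus have $\|L^{-1}(A-L)\|\le1/2$, so $A$ is nonsingular and $\|A^{-1}\|\le2\|L^{-1}\|$.

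Let $y=u+\Delta w$ be the error after a full step. By (3), $Ay=(A-L)u+(Lu-F)+b$, and (7) gives

$$\|y\|=\mathcal O(\theta\|u\|+\|b\|).$$

From $u_{k+1}=(I-\Lambda)u+\Lambda y$ we obtain

$$\|u_{k+1}\|\le(1-\tau)\|u\|+(\tau-\alpha)\|u\|+\|y\|.$$

Since $\|H\|\le\|H_*\|+1$ and $\|p\|\le\|\Delta w\|\le\|u\|+\|y\|$, Lemma 3.2 gives $\tau-\alpha=\mathcal O(\|u\|+\|y\|+\|s\|)$. Substituting, and using $\|u\|\le\theta\le1$, we get (11). □

## 4. Local convergence

From now on the constants in $\mathcal O(\cdot)$ may also depend on the constants and the norm named in the hypotheses. We shall use $\|b_k\|\le\sqrt n\,\mu_k+\|r_k\|$ and, from (7), $\|F_k\|=\mathcal O(\|u_k\|)$.

In Theorems 4.1 and 4.3 the order conditions of [13] are written with their constant $c$. The radii depend on $c$, as they must, since otherwise $r_0$ would be arbitrary.

**Theorem 4.1.** *Let Assumption 2.1 hold. Fix positive numbers $c,\xi_1,\xi_2,\beta_1,\beta_2$ and a matrix norm $\|\cdot\|_M$. Suppose that each iteration of Algorithm 2.1 satisfies*

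$$\mu_k+\|r_k\|\le c\|F_k\|^{1+\xi_1},\qquad \|s_k\|\le c\|F_k\|^{\xi_2},$$

*and, with $\sigma_k=\max\{\|u_k\|,\|u_{k+1}\|\}$,*

$$\|H_{k+1}-H_*\|_M\le(1+\beta_1\sigma_k)\|H_k-H_*\|_M+\beta_2\sigma_k. \tag{12}$$

*Then for every $\nu\in(1-\hat\tau,1)$ there are $\epsilon,\delta>0$ with the following property. If $\|w_0-w_*\|\le\epsilon$ and $\|H_0-H_*\|\le\delta$, the iteration is well defined and*

$$\|w_{k+1}-w_*\|\le\nu\|w_k-w_*\|\quad\text{for all }k.$$

*In particular, $w_k\to w_*$.*

**Proof:** Put $h_k=\|H_k-H_*\|_M$ and $\xi=\min\{1,\xi_1,\xi_2\}$. All matrix norms are equivalent, so for $\theta_k\le\rho_0$ estimate (11) gives

$$\|u_{k+1}\|\le\big(1-\hat\tau+\mathcal O(h_k+\|u_k\|^\xi)\big)\|u_k\|.$$

Hence there is $\rho\in(0,1]$ such that $h_k+\|u_k\|\le\rho$ implies both $\theta_k\le\rho_0$ and $\|u_{k+1}\|\le\nu\|u_k\|$. Define

$$V_k=h_k+\beta\|u_k\|,\qquad \beta=\frac{1+\beta_1+\beta_2}{1-\nu}>1.$$

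If $V_k\le\rho$, then $\|u_{k+1}\|\le\nu\|u_k\|$, $\sigma_k=\|u_k\|$, and $h_k\le1$. By (12),

$$V_{k+1}\le h_k+(\beta_1+\beta_2+\beta\nu)\|u_k\|\le V_k .$$

Choose $\epsilon$ and $\delta$ so that $V_0\le\rho$. Then $V_k\le\rho$ for all $k$, which proves the theorem. □

The second theorem is the corrected characterization of q-superlinear convergence, that is, of $\|u_{k+1}\|=o(\|u_k\|)$.

**Theorem 4.2.** *Let Assumption 2.1 hold, and let the iterates of Algorithm 2.1 converge q-linearly to $w_*$, with*

$$\tau_k\to1,\qquad s_k\to0,\qquad \mu_k+\|r_k\|=\mathcal O(\|F_k\|).$$

*Suppose also that*

$$H_k(x_{k+1}-x_k)\to0, \tag{13}$$

*which is automatic if $\{H_k\}$ is bounded. Then the convergence is q-superlinear if and only if*

$$\|(A_k-J_k)p_k-b_k\|=o(\|p_k\|). \tag{14}$$

*In particular, when $\mu_k+\|r_k\|=o(\|F_k\|)$, it is q-superlinear if and only if*

$$\|(A_k-J_k)p_k\|=o(\|p_k\|). \tag{15}$$

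**Proof:** For some $\nu<1$ and all large $k$ we have $w_k\in\mathcal U$ and $\|u_{k+1}\|\le\nu\|u_k\|$. Hence $(1-\nu)\|u_k\|\le\|p_k\|\le2\|u_k\|$, so $o(\|u_k\|)$ and $o(\|p_k\|)$ mean the same. Lemma 3.2 gives $\alpha_k\to1$.

Write $p_k=\alpha_k\Delta w_k+(1-\alpha_k)(0,\Delta\lambda_k)$. The vectors $b_k$, $F_k$, and $\Delta\lambda_k$ are all $\mathcal O(\|u_k\|)$, so (3) and (7) yield

$$A_kp_k=\alpha_k(b_k-F_k)+(1-\alpha_k)\begin{pmatrix}D_k^2\nabla g_k\Delta\lambda_k\\0\end{pmatrix}=b_k-L_ku_k+o(\|u_k\|).$$

By (9), $J_kp_k=L_kp_k+o(\|u_k\|)$. Subtracting, and using $u_k+p_k=u_{k+1}$, we find

$$(A_k-J_k)p_k-b_k=-L_ku_{k+1}+o(\|u_k\|).$$

Since $L_k$ and $L_k^{-1}$ are bounded, (14) is equivalent to $\|u_{k+1}\|=o(\|u_k\|)$. If $\mu_k+\|r_k\|=o(\|F_k\|)$, then $b_k=o(\|p_k\|)$, and (14) is equivalent to (15). □

By (8) and (9), condition (15) says exactly that $\|D_k^2(H_k-H_*)(x_{k+1}-x_k)\|=o(\|p_k\|)$. Therefore the sufficient condition given in [13],

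$$\|(H_k-H_*)(x_{k+1}-x_k)\|=o(\|x_{k+1}-x_k\|),$$

implies both (13) and (15), whether or not $\{H_k\}$ is bounded.

Theorem 4.2 of [13] asserts the equivalence with (15) assuming only $\mu_k+\|r_k\|=\mathcal O(\|F_k\|)$, and without (13). The $\mathcal O$ may be a misprint for $o$, and a bound on $H_k$ is used tacitly in [13, Lemma 3.1]. The following example shows that the equivalence fails if either correction is omitted.

**Example 4.1.** Minimize $x_1+\frac12(x_2-1)^2$ subject to $x_3-1=0$ and $x\ge0$. Assumption 2.1 holds at $w_*=(0,1,1,0)$. Let $\tau_k=(k+1)/(k+2)$, $a_0=t_0=1/2$, and

$$a_{k+1}=(1-\tau_k)a_k,\qquad t_{k+1}=(1-\tau_k/2)t_k,\qquad w_k=(a_k,1-t_k,1,0).$$

Then $F_k=u_k=(a_k,-t_k,0,0)$, $p_k=\tau_k(-a_k,t_k/2,0,0)$, and $a_k/t_k\to0$. The ratio $\|u_{k+1}\|/\|u_k\|$ is at most $3/4$ and tends to $1/2$. The convergence is thus q-linear but not q-superlinear.

For $H_k=\operatorname{diag}(\eta_k,1,0)$ we have

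$$A_k=\begin{pmatrix}1+a_k\eta_k&0&0&0\\0&1&0&0\\0&0&0&1\\0&0&1&0\end{pmatrix},\qquad A_k-J_k=\operatorname{diag}(a_k\eta_k,0,0,0).$$

Algorithm 2.1 generates $\{w_k\}$ in each of the two ways below. In both we take $\mu_k=a_k^2>0$ and $r_k=b_k-\mu_k\hat e$, which gives $s_k\to0$.

(a) Let $\eta_k=0$ and $b_k=(0,-t_k/2,0,0)$. Then $\Delta w_k=(-a_k,t_k/2,0,0)$ and $\alpha_k=\tau_k$. Here $H_k=H_*$ and $A_k=J_k$, so (13) and (15) hold. The quantity $\mu_k+\|r_k\|$ is $\mathcal O(\|F_k\|)$ but not $o(\|F_k\|)$.

(b) Let $\eta_k=-1/(2a_k)$ and $b_k=0$. Then $\Delta w_k=(-2a_k,t_k,0,0)$ and $\alpha_k=\tau_k/2$. Here $\mu_k+\|r_k\|=o(\|F_k\|)$, and (15) holds because $\|(A_k-J_k)p_k\|/\|p_k\|\le a_k/t_k$. Condition (13) fails.

With exact Hessians, estimate (11) gives the q-quadratic rate directly.

**Theorem 4.3.** *Let Assumption 2.1 hold and fix $c>0$. Suppose that each iteration of Algorithm 2.1 uses $H_k=\nabla^2_{xx}\ell(w_k)$ and satisfies*

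$$1-\tau_k\le c\|F_k\|,\qquad \mu_k+\|r_k\|\le c\|F_k\|^2,\qquad \|s_k\|\le c\|F_k\|.$$

*Then there are $\epsilon,\kappa>0$ such that, if $\|w_0-w_*\|\le\epsilon$, the iteration is well defined, $w_k\to w_*$, and*

$$\|w_{k+1}-w_*\|\le\kappa\|w_k-w_*\|^2\quad\text{for all }k.$$

**Proof:** The Hessian $\nabla^2_{xx}\ell$ is Lipschitz continuous on $\mathcal U$, so $\theta_k=\mathcal O(\|u_k\|)$ there. By Lemma 3.3 there are $\rho,\kappa>0$ such that $\|u_k\|\le\rho$ implies that $w_k\in\mathcal U$, $A_k$ is nonsingular, and $\|u_{k+1}\|\le\kappa\|u_k\|^2$. With $\epsilon=\min\{\rho,1/(2\kappa)\}$, induction gives $\|u_k\|\le2^{-k}\epsilon$ for all $k$. □
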